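# A SHORT PROOF OF EASY-TO-HARD OPTIMALITY IN WOLLMER'S MODEL FOR COMPUTER-AIDED INSTRUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Wollmer's model of instruction, a student attempts problems at finitely many levels of difficulty, each attempt having a positive cost. A failure changes nothing, a success raises or preserves the chance of success at the next harder level, and a success at the hardest level ends the course. The main theorem for this model states that some policy minimizes expected cost from every state and never moves from a harder level to an easier one. A short proof is given, using one tie-breaking rule and the displacement of one entry in a sequence. The dynamic programming recursion follows at once. When success at the hardest level has positive probability, a single sign comparison then gives both the step-function form of the solution and its break points.

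## TABLE OF CONTENTS

- I. Introduction
- II. The Model
  - Mathematical Formulation
  - Some Solution Properties
  - Additional Solution Properties
  - General Algorithm
- III. Example
- List of Symbols
- References

## I. INTRODUCTION

The order in which to present instructional material has long been studied as an optimization problem. Karush and Dear (1967) treated the teaching of a list of items, and Doroudi, Aleven and Brunskill (2019) survey the later literature. Wollmer (1973) considered a single skill practiced at several levels of difficulty, where success at one level helps at the next. His central result, Theorem 2 of his report, is that an optimal policy may be chosen to run from easy to hard. His recursion and algorithms all rest on it.

Wollmer's proof starts from an optimal sequence of correct responses and interchanges two neighboring entries that are out of order. It compares the costs in two cases, according to whether the two levels are consecutive, and repeats the operation until the sequence is sorted. This is done for one initial state at a time. That the resulting sequences can all be produced by a single policy is left implicit.

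The closest later work known to the present writer is that of Han, Chen, Jiang, Shi and Stevens (2026), in whose model each of a fixed set of concepts is mastered exactly once. Their Theorem 2 shows that a topological order is optimal when the realizable non-negative pairwise transfers and the prerequisites are jointly acyclic. They bound the cost of each concept from below and note that such an order attains all the bounds. If each correct response is regarded as a concept, this argument can replace Wollmer's interchanges once the number of responses at each level is fixed. Those numbers must still be chosen, and the choices at different states must still be made to agree.

The observation of this paper is that the step which makes the choices agree can also do the sorting. At each state, choose the lexicographically greatest of the cheapest sequences. Every tail of a chosen sequence is again a chosen sequence, so the choices form a policy, and only the first entry needs to be checked. That check is immediate, since nothing in a sequence can help its easiest level. No cases, repeated interchanges or lower-bound formula are needed.

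The ingredients are familiar. The reduction from policies to sequences and the finiteness argument are Wollmer's, and are reproved here. The property of tails is the principle of optimality of Bellman (1957). Extremal tie-breaking and exchange arguments are standard in scheduling, Smith (1956) being an early example of the latter. Only their arrangement into a shorter proof is offered as new. Wollmer's work on estimating the parameters is not considered.

## II. THE MODEL

### Mathematical Formulation

The levels are $1,\dots,N$, with level 1 the hardest. The data are costs $c_1,\dots,c_N>0$ and learning parameters $q_2,\dots,q_N\in[0,1]$. A non-terminal state is a vector $p\in[0,1]^N$. Wollmer supposes $p_1\le\dots\le p_N$, but this will not be needed.

An attempt at level $i$ costs $c_i$ and succeeds with probability $p_i$. Failure leaves the state unchanged. Success at level 1 ends the course. Success at a level $i>1$ leads to the state $T_ip$, which agrees with $p$ except that

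$$1-(T_ip)_{i-1}=(1-q_i)(1-p_{i-1}). \tag{1}$$

Thus, starting from $p$, after any history containing exactly $k$ successes at level $i+1$, the probability of success at level $i$ is

$$P_i(k)=1-(1-p_i)(1-q_{i+1})^k, \tag{2}$$

where $q_{N+1}=0$ and $0^0=1$. In particular, $P_i(0)=p_i$ and $P_i(k)$ is non-decreasing in $k$.

Call a finite sequence of levels $a=(a_1,\dots,a_m)$ a *plan* if its last entry is 1 and no other entry is 1. An entry $i$ that is preceded by exactly $k$ entries equal to $i+1$ is assigned the cost $c_i/P_i(k)$, with $c_i/0=\infty$. This is the expected cost of repeating that level until it is passed. Let $C(a,p)$ be the sum of these costs over all entries. For $m>1$,

$$C(a,p)=c_{a_1}/p_{a_1}+C\big((a_2,\dots,a_m),\,T_{a_1}p\big). \tag{3}$$

As in Wollmer's report, a *policy* $\pi$ assigns a level to each non-terminal state. Its expected total cost from $p$ is $V(\pi,p)$, and it is *optimal* if it minimizes this quantity for every $p$.

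Since failure does not change the state, a policy repeats its action until the student succeeds. The successive levels it requires are therefore

$$a_1=\pi(p),\qquad a_2=\pi(T_{a_1}p),\qquad\dots,$$

stopping at the first 1. Call this the *sequence of $\pi$ at $p$*. If the sequence is finite, it is a plan $a$ and $V(\pi,p)=C(a,p)$. Otherwise the course never ends and $V(\pi,p)=\infty$. Hence a policy is optimal if its sequence at every state is a cheapest plan.

### Some Solution Properties

The first result is Wollmer's Theorem 2.

**Theorem 1:** There is an optimal policy whose sequence at every state is non-increasing.

**Proof:** If all plans have infinite cost at $p$, set $\pi(p)=1$; nothing more is needed at such a state. At any other state cheapest plans exist and are finite in number, because a plan of length $m$ costs at least $m\min_i c_i$. Let $s(p)=(a_1,\dots,a_m)$ be the lexicographically greatest of them, and set $\pi(p)=a_1$.

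(i) *If $m>1$, then $(a_2,\dots,a_m)=s(T_{a_1}p)$.* Otherwise some plan at $T_{a_1}p$ is cheaper than this tail, or equally cheap and lexicographically greater. By (3), prefixing $a_1$ to it contradicts the choice of $s(p)$.

(ii) *No entry of $s(p)$ exceeds $a_1$.* Otherwise move one occurrence of the largest entry $i>a_1$ to the front, obtaining a lexicographically greater plan. Since $i+1$ does not occur, the moved entry costs $c_i/p_i$ in either position. Every other entry keeps all its predecessors, so by (2) its cost does not rise. This again contradicts the choice of $s(p)$.

By (i), the sequence of $\pi$ at $p$ is $s(p)$, so $\pi$ is optimal. By (i) and (ii), every tail of $s(p)$ begins with its largest entry, so $s(p)$ is non-increasing. Q.E.D.

This completes the proof of the main theorem. The rest of the section recovers Wollmer's method of computing a solution.

Let $V_n(p_1,\dots,p_n)$ be the minimum expected cost when only levels $1,\dots,n$ are used. A term $kc_n/p_n$ is read as zero when $k=0$, even if $p_n=0$.

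**Theorem 2:** $V_1(p_1)=c_1/p_1$, and for $2\le n\le N$,

$$V_n(p_1,\dots,p_n)=\min_{k=0,1,2,\dots}\big\{kc_n/p_n+g(k)\big\}, \tag{4}$$

where $g(k)=V_{n-1}\big(p_1,\dots,p_{n-2},P_{n-1}(k)\big)$.

**Proof:** With one level the only plan is $(1)$. By Theorem 1, applied with $n$ and with $n-1$ levels, both $V_n$ and $V_{n-1}$ are minima over non-increasing plans. Such a plan on $n$ levels consists of $k\ge0$ copies of $n$, followed by an arbitrary such plan on $n-1$ levels. The copies cost $kc_n/p_n$ and replace $p_{n-1}$ by $P_{n-1}(k)$. Minimizing over the remainder and then over $k$ gives (4). Q.E.D.

Wollmer's Theorem 1, that the minimum cost is non-increasing in every $p_i$, is not used here. It also needs no induction, since by (2) each term of $C(a,p)$ has that property.

### Additional Solution Properties

Wollmer's Theorem 6 states that the minimizing $k$ in (4) is non-decreasing in $p_n$. His Theorems 7 and 8 justify a procedure that locates the steps by repeatedly eliminating candidates. One formula serves both purposes. It has the max-min form familiar from isotonic regression (Ayer et al., 1955).

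Fix $n\ge2$ and $p_1,\dots,p_{n-1}$. Assume $p_1>0$, as Wollmer implicitly does, so that every $g(k)$ is finite. If $p_n=0$, the only minimizer in (4) is $k=0$.

For $0<p_n\le1$, put $h(k)=kc_n/p_n+g(k)$ and $K=\lfloor g(0)/c_n\rfloor$. No $k>K$ is a minimizer, since then $h(k)\ge kc_n>g(0)=h(0)$. Define

$$d_m=\max_{m\le k\le K}\ \min_{0\le j<m}\ \frac{g(j)-g(k)}{k-j},\qquad m=1,\dots,K. \tag{5}$$

Neither $K$ nor the $d_m$ depend on $p_n$.

**Theorem 3:** Let $p_1>0$ and $0<p_n\le1$. The least minimizer in (4) equals the number of indices $m$ with $d_m>c_n/p_n$. Moreover, if $p_n<p_n'\le1$, no minimizer for $p_n$ exceeds any minimizer for $p_n'$.

**Proof:** For $j<k$, the quotient in (5) minus $c_n/p_n$ equals $(h(j)-h(k))/(k-j)$. Taking signs commutes with finite maxima and minima, so

$$\operatorname{sign}\big(d_m-c_n/p_n\big)=\operatorname{sign}\Big(\min_{0\le j<m}h(j)-\min_{m\le k\le K}h(k)\Big). \tag{6}$$

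Thus the least minimizer is at least $m$ exactly when $d_m>c_n/p_n$, which proves the first assertion. If a minimizer $m$ for $p_n$ exceeded a minimizer for $p_n'$, then (6) would give $c_n/p_n\le d_m\le c_n/p_n'$, contrary to $p_n<p_n'$. Q.E.D.

The least optimal number of successes at level $n$ is therefore a non-decreasing step function of $p_n$, starting from zero. Its break points are those values $c_n/d_m$ for which $d_m>c_n$.

Formula (5) simplifies when $g$ is convex. The quotient is the average of the differences $g(t-1)-g(t)$ over $j<t\le k$, and these differences are then non-increasing. The minimum is attained at $j=m-1$ and the maximum at $k=m$, so

$$d_m=g(m-1)-g(m). \tag{7}$$

This always applies for $n=2$, because

$$g(k)=c_1/P_1(k)=c_1\sum_{r\ge0}(1-p_1)^r(1-q_2)^{rk}$$

is a sum of convex sequences. With two levels it therefore suffices to compare consecutive values of $k$, which is the rule in Wollmer's Theorem 4.

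### General Algorithm

For $p_1>0$, Theorems 2 and 3 show that the following procedure produces a cheapest plan. It is Wollmer's procedure, with (5) in place of the elimination step.

1. Set $n=N$ and start with the empty sequence.
2. If $n=1$, append 1 and stop.
3. If $p_n=0$, set $k=0$. Otherwise evaluate $g$ by the recursion (4), and let $k$ be the number of indices $m$ with $d_m>c_n/p_n$.
4. Append $k$ copies of $n$, replace $p_{n-1}$ by $P_{n-1}(k)$, lower $n$ by one, and return to step 2.

## III. EXAMPLE

Wollmer's three-level calculation uses

$$c=(6.7,\ 4.3,\ 1.9),\qquad p=(.07,\ .23,\ .46),\qquad (q_2,q_3)=(.6,\ .8).$$

For $n=2$, one has $g(k)=6.7/(1-.93(.4)^k)$, and (7) gives the first row of Table 1. Exactly one success at level 2 is called for whenever $.051\le p_2\le1$.

For $n=3$, it follows that $g(k)=4.3/(1-.77(.2)^k)+6.7/.628$. This is convex by the same series expansion, so (7) also gives the second row.

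| $n$ | $g(0)$ | $g(1)$ | $g(2)$ | $c_n/d_1$ | $c_n/d_2$ |
|---|---|---|---|---|---|
| 2 | 95.71 | 10.67 | 7.87 | .0506 | 1.54 |
| 3 | 29.36 | 15.75 | 15.11 | .1396 | 2.94 |

Table 1: Values for levels 2 and 3, rounded

Since $p_3=.46$ lies between the last two entries of the second row, one success is called for at level 3. Thus $(3,2,1)$ is a cheapest plan, with expected cost

$$1.9/.46+4.3/.846+6.7/.628\approx19.88,$$

in agreement with Wollmer.

## LIST OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $p_i,\ c_i$ | success probability and cost of an attempt at level $i$ |
| $q_i$ | fraction of $1-p_{i-1}$ removed by a success at level $i$ |
| $T_ip$ | state following a success at level $i>1$ |
| $P_i(k)$ | success probability at level $i$ after $k$ successes at level $i+1$ |
| $C(a,p)$ | expected cost of plan $a$ from $p$ |
| $s(p)$ | lexicographically greatest cheapest plan at $p$ |
| $V(\pi,p)$ | expected cost of policy $\pi$ from $p$ |
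| $V_n$ | least expected cost using levels $1,\dots,n$ |
| $g(k),\ h(k)$ | least remaining cost and least total cost when $k$ successes at level $n$ are followed by levels below $n$ only |
| $K$ | upper bound on the minimizers in (4) |
| $d_m$ | max-min quotient defined in (5) |
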